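# Learning to search as well as the best hand-designed kernel using score-space representation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove that the scores of past planning problems can take the place of any kernel that a designer could supply to Bayesian optimization. We keep the search rule of BOX (Kim et al., 2018) and change how its covariance matrix is learned. The learner faces an arbitrary sequence of instances, with no features and no family of candidate kernels. Suppose that, under some unknown kernel, an $\varepsilon$-optimal solution of each instance could be certified by $d$ evaluations chosen with hindsight. Then $O(d\log(1/\varepsilon))$ evaluations suffice for our learner on all but a bounded number of instances. That number is at most a constant times the rate–distortion function of the kernel, and we show that it is nearly optimal. The guarantee degrades gracefully when the kernel fits only some instances, and it extends to the total number of planner calls, training included. The original estimator can need exponentially more evaluations, even with unlimited data.

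## 1. Introduction

A task and motion planner runs much faster once a few decisions, such as a grasp or a base pose, have been fixed. Kim et al. (2018) call such a decision a *solution constraint*, and represent a problem instance by the scores that a library of constraints achieves on it. Their algorithm BOX estimates the mean and covariance of these score vectors and searches the library by upper confidence bounds (UCB).

Their motivation is that a similarity function written by a person is hard to design and brings that person's bias with it. Their analysis, however, assumes that the new score vector is Gaussian with exactly the estimated parameters. It therefore leaves open whether experience is as good as design. Settling this raises three questions: (1) what to compete with, (2) how to learn the covariance matrix, and (3) how much experience is needed.

The first question is what to compete with. A worst-case bound for a kernel is a weak target, because it pays for exploring the whole library. A good kernel lets the search discard most of the library quickly, and the saving can be exponential. We compete with a designer who picks the best kernel in hindsight, knows each instance, and pays only for the evaluations needed to *prove* that a solution is near-optimal.

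The second question is how to learn. Averaging is inadequate, because a rare but decisive effect can have the same variance as a frequent but harmless one. We instead revise the matrix after a failed search. If the matrix was overconfident, we enlarge it along the new score vector. Otherwise, we shrink it along the directions that were just explored.

The third question is the price of learning. We show that it is governed by the information needed to describe a sample of the designer's Gaussian process to accuracy about $\varepsilon/\sqrt k$, where $k$ is the evaluation budget.

Our contributions are the following.

- We give a polynomial-time algorithm, R-BOX, that competes with all kernels at once on every sequence of instances (Theorem 1). This yields a guarantee for every distribution of instances (Corollary 2).
- We bound the total number of planner calls when the learner must also pay for its training data (Theorem 5).
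- We show that the price of learning is nearly optimal, including the scale $\varepsilon/\sqrt k$ (Theorem 6), and that no exploration constant gives the original BOX such a guarantee (Theorem 7).

## 2. Related work

The closest line of work estimates a prior from past functions. Wang et al. (2018) extend the analysis of BOX to a finite training set drawn from a Gaussian process, with a bound in terms of the maximum information gain of Srinivas et al. (2010). Simchowitz et al. (2021) bound the effect of a misspecified prior by its total variation distance from the true one. Our main theorem assumes no distribution.

Other methods learn a kernel or a representation. Kassraie et al. (2022) and Schur et al. (2023) approach the worst-case regret bound of the true kernel. They assume that it is a sparse combination of known base kernels, and they need conditions on signal strength and on the data. Duong et al. (2024, 2026) remove task diversity assumptions for linear bandits whose parameters share a low-dimensional subspace of a given feature space. These works allow noisy evaluations, whereas we follow Kim et al. in taking scores to be exact. In return, our kernel is arbitrary, need not fit every instance, and is matched at the complexity of the individual instances.

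Our benchmark has several predecessors. Bachoc et al. (2021) characterize the instance-dependent cost of certified optimization for Lipschitz functions. De Freitas et al. (2012) obtain exponentially fast local search with a known Gaussian process. The search length in Section 4 is a gap-weighted form of the critical information gain of Du et al. (2021).

We also borrow several techniques. Enlarging a representation when it fails on a task appears in Balcan et al. (2015). Log-determinant divergences are used for metric learning by Davis et al. (2007), and our potential is a relative of the S-divergence (Sra, 2016). Buying full feedback at random is the idea of label-efficient prediction (Cesa-Bianchi et al., 2005). Our lower bound hides a good action among nearly orthogonal features, as in Du et al. (2020) and Lattimore et al. (2020). The new ingredient is a shrinking step that makes progress toward every kernel under which the search would have been shorter.

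## 3. Problem formulation

Let $\Theta$ be a library of $m$ constraints. We identify a problem instance with its score vector $J\in\mathbb R^\Theta$. One planner call reveals one entry $J_\theta$. Write $J^*=\max_\theta J_\theta$ and $\Delta_\theta=J^*-J_\theta$.

Fix an accuracy $\varepsilon>0$ and a budget $1\le k\le m$. A constraint is *poor* if $\Delta_\theta>\varepsilon$. A search *misses* if all $k$ constraints that it tries are poor, that is, if its regret exceeds $\varepsilon$.

Instances $J_1,\dots,J_n$ arrive one at a time. After searching an instance, the learner receives its whole score vector as a new row of the score matrix. Section 5 charges for these rows.

For a matrix $M$ and $S\subseteq\Theta$, we write $M_S$ for the principal submatrix on $S$. Logarithms are natural.

### 3.1 Black-box function optimization with a revised covariance

Let $\Sigma\succeq0$ and $\lambda=\varepsilon/8$. By BOX($\Sigma$) we mean the search rule of Kim et al. with prior mean zero, prior covariance $\Sigma+\lambda^2I$ and exploration constant $\zeta=2$. After trying a set $B$, it tries a constraint $\theta\notin B$ that maximizes $\mu_B(\theta)+2s_B(\theta)$, where

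$$
\begin{aligned}
\mu_B(\theta)&=\Sigma_{\theta B}(\Sigma_B+\lambda^2I)^{-1}J_B,\\
s_B(\theta)^2&=\Sigma_{\theta\theta}+\lambda^2-\Sigma_{\theta B}(\Sigma_B+\lambda^2I)^{-1}\Sigma_{B\theta}.
\end{aligned}
$$

For a set $S$ of poor constraints and $M\succeq0$, define

$$
W=\operatorname{diag}(8/\Delta_\theta)_{\theta\in S},\qquad \gamma_S(M)=\log\det(I+WM_SW).
$$

This is an information gain in which each constraint is resolved only to the scale of its own gap. Let $g(x)=\log(1+x)/x$, with $g(0)=1$. We apply $g$ to matrices through their eigenvalues.

**Algorithm 1: Revise($\Sigma,S,J$)**

1. If $\gamma_S(\Sigma)<|S|\log4$, *enlarge*: return $\Sigma+JJ^{\mathsf T}$.
2. Otherwise, *shrink*: with $G=W\Sigma_SW$, return
$$\Sigma-\frac{1}{3\gamma_S(\Sigma)}\,\Sigma_{\Theta S}\,W g(G)\,W\,\Sigma_{S\Theta}.$$

**Algorithm 2: R-BOX($\varepsilon,k$)**

1. Set $\Sigma=0$.
2. For each instance $J_t$, run BOX($\Sigma$) for $k$ steps, and let $S$ be the set tried. If the search misses, replace $\Sigma$ by Revise($\Sigma,S,J_t$).

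The matrix stays positive semi-definite (Lemma 9). Each instance takes polynomially many arithmetic operations and at most one $k\times k$ eigendecomposition.

### 3.2 An illustrative example

Suppose that an object lies in one of $q$ places, and each place has a special grasp that matters only when the object is there. The effect of that grasp has variance of order $1/q$. With the empirical covariance, BOX needs $\zeta$ of order $\sqrt q$ before it will try the grasp.

Now add many hopeless grasps whose scores fluctuate a little on every instance. With such a large $\zeta$, BOX tries all of them. Revise treats the two effects separately: it adds the rare effect at full size, and it removes variance that has led to wasted calls. Theorem 7 makes this example precise.

## 4. Theoretical analysis of R-BOX

We begin with the quantities that describe a designer. None of them is known to the algorithm.

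A *kernel* is any positive definite matrix $K\in\mathbb R^{\Theta\times\Theta}$. Its norm is $\|J\|_K=(J^{\mathsf T}K^{-1}J)^{1/2}$, so $\|J\|_K\le1$ exactly when $JJ^{\mathsf T}\preceq K$. Other norm bounds are covered by rescaling $K$.

For $\|J\|_K\le1$, a nonempty set $S$ is a *certificate* if its best member is $\varepsilon$-optimal for every $J'$ that agrees with $J$ on $S$ and has $\|J'\|_K\le41$. Let $d_K(J)$ be the smallest size of a certificate. Any method that always returns an evaluated, $\varepsilon$-optimal constraint on this ball makes at least $d_K(J)$ calls on $J$. The factor 41 is slack in the designer's norm bound, and we have not optimized it.

The *search length* of $J$ is

$$
\ell_K(J)=\max\{|S|:\ S\text{ is a set of poor constraints and }\gamma_S(K)\ge|S|/3\}.
$$

The *rate* of $K$ at resolution $\delta$ is

$$
\rho_K(\delta)=\inf\Big\{\log\frac{\det K}{\det R}:\ 0\prec R\preceq K,\ \ R_{\theta\theta}\le\delta^2\text{ for all }\theta\Big\}.
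$$

This is twice the rate–distortion function of $\mathcal N(0,K)$ with a distortion limit on each coordinate.

We call $J$ *easy* for $K$ if $\|J\|_K\le1$ and $\ell_K(J)<k$. Set $h_K(J)=0$ if $J$ is easy, and $h_K(J)=20\log(2+\|J\|_K^2)$ otherwise. Finally, put

$$\delta_k=\frac{\varepsilon}{8\sqrt{k+1}}.$$

### Theoretical results

**Theorem 1.** *For every sequence $J_1,\dots,J_n\in\mathbb R^\Theta$ and every kernel $K$, the number of instances that R-BOX misses is at most*

$$
10\,\rho_K(\delta_k)+\sum_{t=1}^n h_K(J_t).
$$

The kernel may be chosen after the sequence is known. If all instances are easy, the number of misses stays bounded however long the sequence is. An instance that the kernel does not fit costs only a logarithm. For example, if scores lie in $[-1,1]$ and $K\succeq\nu I$, then $h_K\le20\log(2+m/\nu)$.

In the training-and-test setting of Kim et al., we obtain the following.

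**Corollary 2.** *Let $P$ be any distribution of score vectors. Run R-BOX on $n$ independent draws from $P$, and let $\Sigma$ be the matrix held just before a uniformly chosen draw. For a new instance $J\sim P$,*

$$
\Pr[\mathrm{BOX}(\Sigma)\text{ misses }J]\le\inf_K\Big\{\frac{10\rho_K(\delta_k)}{n}+\mathbb E\,h_K(J)\Big\}.
$$

The next lemma interprets these bounds. A *split of rank $r$* is a decomposition $K=K_1+K_2$ with $K_1,K_2\succeq0$ and $\operatorname{rank}K_1\le r$.

**Lemma 3.** *Let $\kappa\ge\max(\varepsilon,\delta)$ satisfy $K_{\theta\theta}\le\kappa^2$ for all $\theta$.*

*(a) If a split of rank $r$ has $(K_2)_{\theta\theta}\le\Delta_\theta^2/400$ for all poor $\theta$, then $\ell_K(J)\le24r\log(17\kappa/\varepsilon)$.*

*(b) If $\|J\|_K\le1$, then $\ell_K(J)\le24\,d_K(J)\log(17\kappa/\varepsilon)$.*

*(c) If a split of rank $r$ has $(K_2)_{\theta\theta}\le\delta^2/2$ for all $\theta$, then $\rho_K(\delta)\le r\log(2\kappa^2/\delta^2)$.*

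Thus, if some kernel certifies every instance with $d$ evaluations, then R-BOX with any budget $k>24d\log(17\kappa/\varepsilon)$ misses at most $10\rho_K(\delta_k)$ times. The certificate may be different for each instance.

**Example.** Suppose that the constraints have hidden coordinates in $[0,1]^p$, with $p$ fixed. Let $K_{\theta\theta'}=\langle\phi(\theta),\phi(\theta')\rangle$, where $\phi$ is a fixed map into a Hilbert space with Lipschitz derivative. This includes Matérn kernels of smoothness $\nu>2$. Suppose that each instance has $\|J\|_K\le1$ and $\Delta_\theta\ge\alpha|\theta-x|^2$, for a fixed $\alpha>0$ and a point $x\in[0,1]^p$ that depends on the instance.

Cover the ball of radius $\sqrt\varepsilon$ about $x$, and each dyadic shell outside it, by $O(1)$ balls whose radii are a small fraction of that ball's or shell's radius. Project the features onto the span of $\phi$ and its first derivatives at the centers. By Taylor's theorem, this gives a split of rank $O(\log(1/\varepsilon))$ for part (a). A uniform grid likewise gives rank $O(\delta^{-p/2})$ for part (c).

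So R-BOX needs only $k=O(\log^2(1/\varepsilon))$ evaluations per instance, and it misses $\tilde O(\varepsilon^{-p/2})$ instances in total. It never sees the coordinates. By comparison, the worst case over the Matérn ball takes order $\varepsilon^{-p/\nu}$ evaluations per instance, even when the kernel is known (Bull, 2011).

**Proof strategy.** Fix $K$, and fix a matrix $R$ that is feasible for $\rho_K(\delta_k)$. For $Q\succ0$, let $F_Q(\Sigma)=\log\det(I+Q^{-1}\Sigma)$. Our potential is

$$
\Psi(\Sigma)=2F_K(\Sigma)-F_R(\Sigma).
$$

The first term charges for variance that is large relative to $K$. The second gives credit for variance down to the finer scale $R$. We show that both kinds of revision lower $\Psi$ whenever the search has outlasted $\ell_K(J)$ on an instance in the unit ball.

**Lemma 4.** *Let $S$ be the first $N$ constraints that BOX($\Sigma$) tries on $J$, where $1\le N\le k$, and suppose that all are poor. Let $\Sigma'=\mathrm{Revise}(\Sigma,S,J)$. Then $10(\Psi(\Sigma')-\Psi(\Sigma))\le-1+b$, where*

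$$
b=\begin{cases}
0&\text{if }\|J\|_K\le1\text{ and }N>\ell_K(J),\\
6&\text{if }\|J\|_K\le1\text{ and }N\le\ell_K(J),\\
20\log(2+\|J\|_K^2)&\text{if }\|J\|_K>1.
\end{cases}
$$

*Moreover, $\Psi(0)=0$, and $\Psi(\Sigma)\ge-\log(\det K/\det R)$ for all $\Sigma\succeq0$.*

Appendix A contains the proofs for this section.

## 5. Constructing the score matrix on demand

A full row of the score matrix costs $m$ planner calls, and we now count these too. Suppose that each call also reports whether its plan is *accepted*. We require only that every $\varepsilon$-optimal constraint is accepted. The learner must find an accepted plan for every instance.

**Algorithm 3: R-BOX on demand.** Start with $\Sigma=0$. For each instance:

1. Run BOX($\Sigma$) until a plan is accepted or $k$ plans are rejected. Let $S$ be the rejected set and $N=|S|$.
2. Set $p=1$ if $N=k$, and $p=N/m$ otherwise.
3. With probability $p$, evaluate the rest of the library and replace $\Sigma$ by Revise($\Sigma,S,J$).

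**Theorem 5.** *For every fixed sequence of instances, Algorithm 3 solves them all. For every kernel $K$, its expected total number of planner calls is at most*

$$
n+12\sum_{t:\,J_t\text{ easy}}\ell_K(J_t)+2m\Big(10\rho_K(\delta_k)+\sum_{t=1}^nh_K(J_t)\Big).
$$

When all instances are easy, Lemma 3(b) bounds this by the total size of their shortest certificates, times a logarithm, plus a one-time cost. The choice $k=m$ is allowed, and it makes every instance with $\|J\|_K\le1$ easy.

The one-time cost is necessary up to a factor of $\log k$. Let each $J_t$ equal $2\varepsilon$ at an independent, uniformly random constraint, which is the only one accepted, and zero elsewhere. Every learner makes at least $nm/2$ calls in expectation. Let $K_1$ be diagonal, with entries $4\varepsilon^2$ at these constraints and zero elsewhere, and let $K=K_1+\delta_k^2I/2$. For $k\ge100n$, Lemma 3 with $\kappa=3\varepsilon$ gives $\ell_K(J_t)<100n$ and $\rho_K(\delta_k)=O(n\log k)$. All instances are then easy, and the other terms of the bound are negligible when $m\gg n$.

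## 6. Lower bounds

By scaling, we take $\varepsilon=1$ in this section.

### 6.1 The amount of experience

**Theorem 6.** *Fix an integer $a\ge5$. For all sufficiently large $k$, there is a library with the following property. For every randomized learner with budget $k$, there are a kernel $K$ and $n=k^a$ easy instances on which the learner misses at least $n/2$ times in expectation, while*

$$
\rho_K(\delta_k)\le Cn\log\log k,\qquad \rho_K\big(C\delta_k\log^{3/2}k\big)\le Ck^4\log k.
$$

*The constant $C$ depends only on $a$.*

The first inequality shows that the rate term in Theorem 1 is optimal in the worst case, up to a factor of $\log\log k$. The second shows that the resolution matters. At any resolution $\varepsilon k^{-c}$ with $c<1/2$, no fixed polynomial in $k$ and the rate bounds the number of misses.

### 6.2 The empirical covariance

**Theorem 7.** *For every integer $b\ge2$, there is a distribution $P$ with two properties.*

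1. *The original BOX, given the exact mean and covariance of $P$, any $\zeta\ge0$ and budget $b$, misses with probability one.*
2. *With a budget $k=O(\log b)$, the learner of Corollary 2 misses with probability $O(b\log b/n)$.*

Here BOX uses pseudo-inverses when a submatrix is singular. Both theorems are proved in Appendix C.

## 7. Discussion and future work

We have shown that a score matrix is enough to search nearly as efficiently as a designer with the best kernel, and we have nearly determined the worst-case amount of experience required. Two limitations remain.

### 7.1 Noise and slack

Our analysis treats scores as exact, as they are for a planner with a fixed seed. We do not give sharp bounds for noisy evaluations. The comparison with certificates also loses a logarithm in the number of evaluations and a constant in the norm. We have not determined the best values of either.

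### 7.2 Discrete constraints

The library size enters Theorem 1 only through the kernel, but each revision reads a full row. Section 5 shows that a cost proportional to $m$ cannot be avoided for an unstructured library. Continuous constraint spaces will therefore need a further assumption, such as a sampler that proposes good constraints with known probability.

## Appendix A: Proofs in Section 4

**Proof of Lemma 3.** (a) Let $S$ be a set of $N$ poor constraints with $\gamma_S(K)\ge N/3$. Concavity of $\log\det$ gives

$$
N/3\le\gamma_S(K_1)+\operatorname{tr}\big(W(K_2)_SW\big)\le\gamma_S(K_1)+0.16N.
$$

If $r=0$, then $N=0$. Otherwise put $x=N/r$, and assume $x\ge1$, since the claim is trivial if not. The matrix $W(K_1)_SW$ has rank at most $r$ and trace at most $64N\kappa^2/\varepsilon^2$. By the arithmetic–geometric mean inequality,

$$
x/6\le\log(1+64x\kappa^2/\varepsilon^2)\le\log x+\log(65\kappa^2/\varepsilon^2).
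$$

Since $\log x\le x/12+\log(12/e)$ and $780/e<17^2$, we obtain $x\le24\log(17\kappa/\varepsilon)$.

(b) Let $S$ be a smallest certificate. Put $K_1=K_{\Theta S}K_S^{-1}K_{S\Theta}$ and $K_2=K-K_1$. Suppose that a poor $\theta$ has $\sigma:=\sqrt{(K_2)_{\theta\theta}}>\Delta_\theta/20$. Let $f$ be column $\theta$ of $K_2$, divided by $\sigma$. Then $f$ vanishes on $S$, $f_\theta=\sigma$, and $ff^{\mathsf T}\preceq K_2\preceq K$.

The vector $J'=J+40f$ agrees with $J$ on $S$ and has norm at most 41. But $J'_\theta>J_\theta+2\Delta_\theta>J^*+\varepsilon$, so $S$ is not a certificate. This contradiction shows that part (a) applies.

(c) Suppose that $M\succ0$, $0\preceq M_1\preceq M$, $\operatorname{rank}M_1\le r$ and $0<\tau\le1$. Then

$$
\det\big(M-(1-\tau)M_1\big)\ge\tau^r\det M,\tag{1}
$$

because $I-(1-\tau)M^{-1/2}M_1M^{-1/2}$ has at most $r$ eigenvalues different from one, each at least $\tau$. Now take $R=K_2+\tau K_1$ with $\tau=\delta^2/(2\kappa^2)$. This matrix is feasible, and (1) gives the bound. ∎

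Lemma 4 rests on two further lemmas. The first is the usual UCB argument, weighted by the gaps.

**Lemma 8.** *Let $S$ be the first $N$ constraints that BOX($\Sigma$) tries on $J$, and suppose that all are poor. Let $\theta^*$ be optimal and $A=S\cup\{\theta^*\}$. If $J_A^{\mathsf T}(\Sigma_A+\lambda^2I)^{-1}J_A\le4$, then $\gamma_S(\Sigma)\ge N\log4$.*

**Proof.** Put $E(B)=J_B^{\mathsf T}(\Sigma_B+\lambda^2I)^{-1}J_B$. For $\theta\notin B$, block inversion gives

$$
E(B\cup\{\theta\})=E(B)+\frac{(J_\theta-\mu_B(\theta))^2}{s_B(\theta)^2}.\tag{2}
$$

So $E$ is nonnegative and monotone, and $|J_\theta-\mu_B(\theta)|\le2s_B(\theta)$ whenever $B\cup\{\theta\}\subseteq A$.

Let $\theta_i$ be the $i$th constraint tried, $B$ the set tried before it, and $s_i=s_B(\theta_i)$. The constraint $\theta^*$ is still untried, so

$$
J^*\le\mu_B(\theta^*)+2s_B(\theta^*)\le\mu_B(\theta_i)+2s_i\le J_{\theta_i}+4s_i.
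$$

Thus $8s_i/\Delta_{\theta_i}\ge2$. Also $\lambda^2W^2\preceq I$, because the constraints in $S$ are poor. Therefore

$$
\det(I+W\Sigma_SW)\ge\det\big(W(\Sigma_S+\lambda^2I)W\big)=\prod_{i=1}^N\Big(\frac{8s_i}{\Delta_{\theta_i}}\Big)^2\ge4^N.\qquad∎
$$

The second lemma is the main step. It compares one shrinking operation with all kernels simultaneously.

**Lemma 9.** *Let $\Sigma'$ result from a shrinking step with $\gamma_S(\Sigma)>0$. Then $0\preceq\Sigma'\preceq\Sigma$, and for every $Q\succ0$,*

$$
\log\frac23\le F_Q(\Sigma')-F_Q(\Sigma)\le\min\Big\{0,\ -\frac13\Big(1-\frac{\gamma_S(Q)}{\gamma_S(\Sigma)}\Big)\Big\}.
$$

**Proof.** Write $\Sigma=XX^{\mathsf T}$. Let $Z$ be $W$ times the rows of $X$ indexed by $S$, so that $G=ZZ^{\mathsf T}$. Set

$$
U=\frac{Z^{\mathsf T}g(G)Z}{3\gamma_S(\Sigma)}.
$$

Then $U\succeq0$, and $\operatorname{tr}U=1/3$ because $\operatorname{tr}(g(G)G)=\log\det(I+G)$. Moreover, $\Sigma'=X(I-U)X^{\mathsf T}$. This proves the first claim.

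Let $V=(I+X^{\mathsf T}Q^{-1}X)^{-1}$, so that $0\prec V\preceq I$. The Woodbury identity gives $X^{\mathsf T}(Q+\Sigma)^{-1}X=I-V$. By the matrix determinant lemma,

$$
F_Q(\Sigma')-F_Q(\Sigma)=\log\det\big(I-U^{1/2}(I-V)U^{1/2}\big).\tag{3}
$$

The right side is at most zero. It is at least $\log\det(I-U)\ge\log(1-\operatorname{tr}U)=\log(2/3)$.

Since $\log(1-x)\le-x$, the right side of (3) is also at most

$$
-\operatorname{tr}U+\operatorname{tr}(UV)=-\frac13+\frac{\operatorname{tr}(g(G)Y)}{3\gamma_S(\Sigma)},\qquad Y=ZVZ^{\mathsf T}.
$$

The matrix $Y\succeq0$ has two upper bounds. First, $V\preceq I$ gives $Y\preceq G$. Second, $L=Q^{-1/2}X$ satisfies $L(I+L^{\mathsf T}L)^{-1}L^{\mathsf T}\preceq I$. Hence $XVX^{\mathsf T}\preceq Q$, and so $Y\preceq WQ_SW$.

Now $g(x)=\int_0^1(1+ux)^{-1}\,du$, and matrix inversion reverses the semi-definite order. The first bound therefore implies $g(G)\preceq g(Y)$. Combining this with the second bound gives

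$$
\operatorname{tr}(g(G)Y)\le\operatorname{tr}(g(Y)Y)=\log\det(I+Y)\le\gamma_S(Q).\qquad∎
$$

**Proof of Lemma 4.** Suppose first that Revise enlarges. By Lemma 8, the set $A=S\cup\{\theta^*\}$ has $J_A^{\mathsf T}(\Sigma_A+\lambda^2I)^{-1}J_A>4$. Since $\operatorname{tr}R_A\le(k+1)\delta_k^2=\lambda^2$, we have $R_A\preceq\lambda^2I$. The monotonicity in (2) holds for any positive definite matrix, so

$$
J^{\mathsf T}(\Sigma+R)^{-1}J\ge J_A^{\mathsf T}(\Sigma_A+R_A)^{-1}J_A>4.
$$

Adding $JJ^{\mathsf T}$ increases $F_Q$ by $\log(1+J^{\mathsf T}(Q+\Sigma)^{-1}J)$. Consequently,

$$
\Psi(\Sigma')-\Psi(\Sigma)\le2\log(1+\|J\|_K^2)-\log5.
$$

If $\|J\|_K\le1$, this is at most $\log(4/5)<-1/10$. If $\|J\|_K>1$, it is at most $(-1+b)/10$.

Suppose next that Revise shrinks, so that $\gamma_S(\Sigma)\ge N\log4$. Apply the upper bound of Lemma 9 with $Q=K$ and its lower bound with $Q=R$. The change in $\Psi$ is at most $\log(3/2)<1/2$, which settles the two cases in which $b\ge6$. In the remaining case $N>\ell_K(J)$, so $\gamma_S(K)<N/3$. The change is then at most

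$$
-\frac23\Big(1-\frac1{3\log4}\Big)+\log\frac32=-0.1009\ldots<-\frac1{10}.
$$

Finally, $\Psi(0)=0$ by definition. Since $F_K\ge0$ and $R\preceq K$,

$$
\Psi(\Sigma)\ge F_K(\Sigma)-F_R(\Sigma)=\log\frac{\det(K+\Sigma)}{\det(R+\Sigma)}-\log\frac{\det K}{\det R}\ge-\log\frac{\det K}{\det R}.\qquad∎
$$

**Proof of Theorem 1.** The matrix changes only after a miss, and then Lemma 4 applies with $N=k$. If $J_t$ is easy, then $b=0$. Otherwise $b\le h_K(J_t)$, since $6<20\log2$. Summing over the misses gives

$$
\#\{\text{misses}\}\le10\log\frac{\det K}{\det R}+\sum_th_K(J_t).
$$

Take the infimum over $R$. ∎

**Proof of Corollary 2.** The matrix held before draw $t$ is independent of $J_t$, so it misses $J_t$ and a new instance with the same probability. The probability in question is therefore $\mathbb E[\#\{\text{misses}\}]/n$. Apply Theorem 1 with each fixed $K$. ∎

## Appendix B: Proof in Section 5

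**Proof of Theorem 5.** Either step 1 finds an accepted plan or step 3 evaluates the whole library, so every instance is solved. Let $N_t$ and $p_t$ be the values for instance $t$. Given the past, its expected cost is at most $N_t+1+mp_t\le1+2mp_t$.

Rejected constraints are poor, and $p_t=0$ when $N_t=0$. So Lemma 4 applies to every revision. Let $b_t$ be its value of $b$. Given the past, the expected change in $10\Psi$ is at most $p_t(-1+b_t)$. Summing over $t$ and taking the infimum over $R$ gives

$$
\sum_t\mathbb E\,p_t\le10\rho_K(\delta_k)+\sum_t\mathbb E[p_tb_t].
$$

If $J_t$ is not easy, then $p_tb_t\le h_K(J_t)$. If it is easy, then $b_t$ is nonzero only when $N_t\le\ell_K(J_t)<k$. In that case $p_tb_t=6N_t/m\le6\ell_K(J_t)/m$. Substituting these bounds proves the theorem. ∎

## Appendix C: Proofs in Section 6

We use two standard facts.

- If $J=f_1+f_2+f_3$, then $JJ^{\mathsf T}\preceq3\sum_if_if_i^{\mathsf T}$.
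- There are $M$ unit vectors in $\mathbb R^q$ whose pairwise inner products are at most $2\sqrt{(\log M)/q}$ in absolute value. This follows from Hoeffding's inequality and a union bound, applied to normalized random sign vectors.

**Proof of Theorem 6.** All estimates are for fixed $a$ and large $k$.

*The instances.* Put $n=k^a$, $M=8k$, $m=nM$ and $q=\lfloor k/\log^2k\rfloor$. Choose nearly orthogonal unit vectors $z_1,\dots,z_M\in\mathbb R^q$ and $e_1,\dots,e_n\in\mathbb R^{k^3}$ as above. The inner products of the latter are bounded by $\eta=2\sqrt{(\log n)/k^3}$.

The library consists of pairs $(i,j)\in[n]\times[M]$, and we call $i$ the *group*. Let $w_{ij}=e_i\otimes z_j$. For each $t$, independently draw a uniform index $j_t\in[M]$ and a standard Gaussian vector $\xi_t\in\mathbb R^{k^3q}$. Set $x_t=2w_{tj_t}+\xi_t/\sqrt q$, and define

$$
J_t(i,j)=\begin{cases}2\cdot\mathbf 1\{j=j_t\},&i=t,\\ \langle w_{ij},x_t\rangle-41k^2(i-t)^2,&i\ne t.\end{cases}
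$$

Let $\mathcal E$ be the event that $|x_t|\le k^2$ and $|\langle w_{tj},\xi_t\rangle|\le2\sqrt{\log m}$ for all $t$ and $j$. Gaussian tail bounds give $\Pr(\mathcal E)=1-o(1)$. On $\mathcal E$, the only constraint that is not poor for $J_t$ is $(t,j_t)$. The other gaps equal 2 inside group $t$ and are at least $40k^2$ outside it.

*The kernel.* Assume $\mathcal E$. Write

$$J_t(i,j)=\langle w_{ij},x_t\rangle+A_t(i,j)+u_t(i,j),\qquad A_t(i,j)=-41k^2(i-t)^2.$$

The vectors $A_t$ span at most three dimensions. The vector $u_t$ is supported on group $t$, and its entries are bounded in absolute value by $\beta=6\sqrt{(\log m)/q}$. Let $\Gamma$ be the Gram matrix of the $w_{ij}$, let $\nu=\delta_k^2/3$, and set

$$
K=K'+K''+\nu I,\qquad K'=3k^4\Gamma+3\sum_tA_tA_t^{\mathsf T},\qquad K''=3\sum_tu_tu_t^{\mathsf T}.
$$

Then $\|J_t\|_K\le1$ for all $t$, and we may take $\kappa=k^{O(1)}$.

For instance $t$, form $K_1$ from $K'$ by replacing each $w_{ij}$ with its projection onto $e_t\otimes\mathbb R^q$. This gives a split of rank $q+3$. The diagonal of $K_2$ is at most $3\beta^2+\nu\le1/100$ in group $t$, and at most $4k^4$ elsewhere. Lemma 3(a) gives $\ell_K(J_t)=O(q\log k)<k$. Hence every instance is easy.

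The matrix $K'$ has rank at most $k^4+3$, and the diagonal of $K''+\nu I$ is at most $(3\beta)^2/2$. Lemma 3(c) gives $\rho_K(3\beta)=O(k^4\log k)$. Since $\beta=O(\delta_k\log^{3/2}k)$ and $\rho_K$ is nonincreasing, the second inequality follows.

For the first inequality, the matrix

$$R=\frac{\nu}{\kappa^2}K'+\frac{\nu}{3\beta^2}K''+\nu I$$

is feasible at resolution $\delta_k$. Applying (1) twice gives

$$
\rho_K(\delta_k)\le O(k^4\log k)+n\log(3\beta^2/\nu)=O(n\log\log k).
$$

*The learner.* We now use the unconditioned distribution. Fix $t$. The earlier instances are independent of $(j_t,\xi_t)$.

Modify the experiment so that every call in group $t$ returns zero. This does not change the probability of trying $(t,j_t)$, since the two runs agree until that constraint is tried. Compare the modified experiment with a null experiment in which, in addition, $x_t=\xi_t/\sqrt q$. The null run is independent of $j_t$, so it tries $(t,j_t)$ with probability at most $k/M=1/8$.

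Given $j_t$, calls outside group $t$ are adaptive linear measurements of a Gaussian vector with covariance $I/q$. Its mean is $2w_{tj_t}$ in the modified experiment and zero in the null experiment. Orthogonalize the measurements in order and apply the chain rule. The Kullback–Leibler divergence between the two transcripts is then $2q\,\mathbb E|\Pi w_{tj_t}|^2$, where $\Pi$ projects onto the span of the measured vectors.

These vectors come from at most $k$ groups other than $t$. The Gram matrix of the corresponding $e_i$ has least eigenvalue at least $1-k\eta$, and each has inner product at most $\eta$ in absolute value with $e_t$. Hence

$$|\Pi w_{tj_t}|^2\le\frac{k\eta^2}{1-k\eta},$$

and the divergence is $o(1)$.

By Pinsker's inequality, the learner tries $(t,j_t)$ with probability at most $1/8+o(1)$. Conditioning on $\mathcal E$ changes this by $o(1)$. So some fixed sequence in $\mathcal E$ causes at least $n/2$ expected misses. ∎

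**Proof of Theorem 7.** Let $q=25600b$ and $H=2\sqrt b\,(140q^2+7)$. An instance consists of a uniform $z\in[q]$ and uniform signs $y,\eta_1,\dots,\eta_b$, all independent. The library has three kinds of constraints.

- Each group $i\in[q]$ has $b$ *decoys*, with score $2-140(i-z)^2$.
- Each group $i$ has two *candidates*, with scores $\pm4y\mathbf 1\{i=z\}-140(i-z)^2$.
- There are $b$ *distractors*, with scores $H(\eta_j/\sqrt b-40)$.

One candidate in group $z$ scores 4, and every other constraint is poor.

*Small $\zeta$.* Suppose $\zeta<\sqrt q/2$. The variable $4y\mathbf 1\{i=z\}$ has mean zero and variance $16/q$, and it is uncorrelated with all decoys and distractors. Until a candidate is tried, each candidate's predicted mean is therefore 2 below that of a decoy in its group, and its predicted variance is larger by $16/q$. Its UCB is smaller by at least $2-4\zeta/\sqrt q>0$. Every group has an untried decoy during the first $b$ steps, so BOX tries no candidate.

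*Large $\zeta$.* Suppose $\zeta\ge\sqrt q/2=80\sqrt b$. Each distractor has UCB $H(\zeta/\sqrt b-40)\ge\zeta(140q^2+7)$. Every other constraint has UCB at most $2+\zeta(140q^2+4)$, which is smaller. Trying a distractor changes no other prediction, so BOX spends its whole budget on distractors. This proves the first claim.

*The kernel.* Write $J=A_z+yv_z+(H/\sqrt b)\eta$. Here $A_z=\mathbb E[J\mid z]$, the vector $v_i$ has entries $\pm4$ on the candidates of group $i$ and zero elsewhere, and $\eta$ is supported on the distractors. The vectors $A_z$ are quadratic in $z$, so they span at most three dimensions. Let $D$ be the diagonal indicator matrix of the distractors, let $\nu=1/(128(m+1))$, and set

$$
K=3\Big(\sum_iA_iA_i^{\mathsf T}+\sum_iv_iv_i^{\mathsf T}+H^2D\Big)+\nu I.
$$

Then $\|J\|_K\le1$, and we may take $\kappa=b^{O(1)}$.

For the instance at hand, take $K_1=3\sum_iA_iA_i^{\mathsf T}+3v_zv_z^{\mathsf T}$, which has rank at most 4. The diagonal of $K_2$ is:

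- $3H^2+\nu$ on distractors, whose gaps exceed $39H$;
- $48+\nu$ on candidates outside group $z$, whose gaps are at least 144;
- $\nu$ on the remaining poor constraints, whose gaps are at least 2.

In each case it is at most $\Delta_\theta^2/400$. By Lemma 3(a), every instance is easy for some $k=O(\log b)$. Since $K-\nu I$ has rank $O(b)$ and $\nu\le\delta_k^2/2$, Lemma 3(c) gives $\rho_K(\delta_k)=O(b\log b)$. Corollary 2 now proves the second claim. ∎
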